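\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{pf}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{The entanglement advantage in quantum rate distortion coding:\\ a partial-transpose bound and the low-rate limit\\ for isotropic sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask by what factor shared entanglement lowers the rate of lossy quantum data compression. Our main example is the isotropic source: a maximally mixed state in dimension $d$, with distortion measured by entanglement fidelity. We first prove that the entanglement of purification of any finite-dimensional state is at least its mutual information minus its relative entropy of entanglement, and we derive a single-letter converse for unassisted coding of memoryless sources. For the isotropic source, this converse exceeds both the entanglement-assisted and the classically-assisted rate distortion function at every distortion in $(0,1-d^{-2})$. Together with an explicit protocol, it determines the unassisted function of an isotropic qubit to within $0.071$ qubits per symbol. We then close the gap in the limit of small rates. For fixed $d$ and $\eps\to0$, the unassisted rate at distortion $1-d^{-2}-\eps$ is
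\[
\frac{d^4\eps^2}{2(d-1)}\Big(1-\frac{d+o(1)}{\ln(1/\eps)}\Big)\ \text{nats}.
\]
The factor saved by entanglement therefore tends to $2(d+1)$, which is six for a qubit. The leading term is attained by a classical message, and the second term is what a quantum message adds.
\end{abstract}

\section{Introduction}

A memoryless quantum source can be stored faithfully at a rate equal to its entropy \cite{Sch95}, and entanglement shared between sender and receiver does not lower this rate. The situation changes once some distortion is tolerated, as in the quantum rate distortion theory begun by Barnum \cite{B00}.

Datta, Hsieh and Wilde \cite{DHW} showed that the entanglement-assisted rate distortion function $R^q_{ea}(D)$ is half of a minimal mutual information, and that the unassisted function $R^q(D)$ is a regularized entanglement of purification \cite{THLD}. The first formula is easy to evaluate. The second involves arbitrarily long blocks, and the entanglement of purification is not additive \cite{CW,KN}. The two formulas therefore say little about how much the entanglement actually saves.

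Wilde, Datta, Hsieh and Winter \cite{WDHW} found the saving in two cases. Their Examples~7 and~8 show that $R^q=2R^q_{ea}$ for classical and for quantum-to-classical distortion measures, so that superdense coding accounts for the whole advantage. They also studied the simplest fully quantum case, the isotropic qubit source. There they bounded $R^q$ from above by a convexified entanglement of purification, and from below by $R^q_{ea}$ and by the classically-assisted function $R^q_\to$ of Devetak and Berger \cite{DB}. Fang \cite{Fang} has recently computed $R^q_\to$ for isotropic sources of every dimension. We know of no lower bound on $R^q$ for these sources beyond $\max\{R^q_{ea},R^q_\to\}$. (The fully quantum random access codes of \cite{DFW} pose a related problem, in which a random subset of the symbols must be recovered jointly.)

Since $R^q_\to$ vanishes for $D\ge1-1/d$, those bounds allow the ratio $R^q/R^q_{ea}$ to equal one throughout this range. Does the factor of two survive when the output is quantum, and can it be exceeded? We show that the ratio is at least two on this whole range, and that it tends to $2(d+1)$ as the rate goes to zero.

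\section{Summary of Results}

Our first result, Theorem~\ref{thm:ppt}, is the inequality
\[
E_p(\sigma)\ge I(R;B)_\sigma-E_R(\sigma),
\]
where $E_p$ is the entanglement of purification and $E_R$ is the relative entropy distance to the states with positive partial transpose (PPT). On PPT states it doubles the bound $E_p\ge I/2$ of \cite{THLD}. Its proof also gives a single-letter lower bound on $R^q$ for every source and distortion observable. In particular, $R^q(D)\ge2R^q_{ea}(D)$ whenever the entanglement-assisted problem has a positive definite PPT optimizer.

For an isotropic qubit, this bound and a protocol based on amplitude damping give
\[
1-D\log_23\ \le\ R^q(D)\ \le\ 1-1.448\,D\qquad(0\le D\le0.6)
\]
in qubits per symbol, where $\log_23\approx1.585$. Our upper and lower bounds differ by less than $0.071$ at all distortions (Corollary~\ref{cor:qubit}). They do not coincide, and the exact function at intermediate distortions remains open.

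Our remaining results concern small rates. Theorem~\ref{thm:bits} holds for any source. It says that a code of small rate $Q$ acts on an average symbol like a measure-and-prepare scheme of the same rate, up to an error $O(\sqrt{Q/\ln(1/Q)})$. This error is negligible against the correlations of order $\sqrt Q$ that such a code can create. Theorem~\ref{thm:low} sharpens the argument for the isotropic source and obtains the first two terms of $R^q$, with matching achievability and converse.

Section~\ref{sec:not} fixes notation and records two lemmas. Section~\ref{sec:ppt} contains the partial-transpose converse and the bounds for isotropic sources. Section~\ref{sec:low} treats small rates, and Section~\ref{sec:con} lists open questions.

\section{Notations and Definitions}
\label{sec:not}

All systems are finite-dimensional. Logarithms are natural and rates are in nats, unless we say that they are in qubits. We write $H$ for the von Neumann entropy, $h$ for the binary entropy, $I$ for the mutual information, and $S(\mu\Vert\nu)=\tr\mu(\ln\mu-\ln\nu)$ for the relative entropy. We use Pinsker's inequality $\Vert\mu-\nu\Vert_1^2\le2S(\mu\Vert\nu)$, and the superadditivity $\sum_iI(R_i;Y)\le I(R^n;Y)$, valid when $R_1,\dots,R_n$ are in a product state. For a state $\sigma_{RB}$, set
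\[
E_p(\sigma)\equiv\min H(BE),\qquad E_R(\sigma)\equiv\inf_{\omega\ \mathrm{PPT}}S(\sigma\Vert\omega),
\]
where the minimum is over extensions $\sigma_{RBE}$. The infimum may be restricted to positive definite $\omega$. It is at most the relative entropy of entanglement defined with separable states.

We follow the setting of \cite{WDHW}. A source $\rho_A$ is purified by a reference $R$, whose state is $\rho_R$, and $\Delta_{RB}\ge0$ is a distortion observable. A \emph{code} of length $n$ consists of an encoding channel $A^n\to W$ and a decoding channel $W\to B^n$. Its rate is $\frac1n\ln\dim W$. If $\sigma_i$ is the final state of $R_iB_i$ and $\bar\sigma=\frac1n\sum_i\sigma_i$, its distortion is $\tr\Delta\bar\sigma$. The function $R^q(D)$ is the infimum of the rates at which distortion $D$ is asymptotically attainable, and it is convex by time-sharing.

Replacing both channels of a code by isometries, with environments $E_A$ and $E_B$, gives a pure state on
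\[
\sA\equiv R^nE_A\quad\text{and}\quad\sB\equiv B^nE_B .
\]
If the rate is at most $Q$, then $H(\sA)=H(\sB)=H(W)\le nQ$.

Let $\cS(D)$ be the set of states $\sigma_{RB}$ with $\sigma_R=\rho_R$ and $\tr\Delta\sigma\le D$. The coding theorems of \cite{DHW,WDHW} state that
\begin{equation}
R^q(D)=\inf_k\frac1k\min_\omega E_p(\omega_{R^kB^k}),\qquad
R^q_{ea}(D)=\frac12\min_{\sigma\in\cS(D)}I(R;B)_\sigma ,
\label{eq:known}
\end{equation}
where $\omega$ ranges over states with marginal $\rho_R^{\otimes k}$ and average distortion at most $D$. (The limit over $k$ in those papers is an infimum because $E_p$ is subadditive.)

The \emph{isotropic source} of dimension $d\ge2$ has $\rho=\pi\equiv I/d$ and $\Delta=I-\Phi$, where $\Phi$ is the maximally entangled state. Rate zero gives the distortion $D_{\max}\equiv1-d^{-2}$. With $\omega_f\equiv f\Phi+(1-f)(I-\Phi)/(d^2-1)$, we have
\begin{equation}
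2R^q_{ea}(D)=I(R;B)_{\omega_{1-D}}=2\ln d-h(D)-D\ln(d^2-1),\qquad0\le D\le D_{\max}.
\label{eq:ea}
\end{equation}
For $d=2$ this is \cite[Theorem~11]{WDHW}. In general, optimality of $\omega_{1-D}$ follows by applying the test $\{\Phi,I-\Phi\}$ to both arguments of $I(R;B)=S(\sigma\Vert\pi\otimes\sigma_B)$.

Two lemmas are needed below.

\begin{lemma}[Reduction criterion \cite{HH}]
\label{lem:red}
If $P_{XY}\ge0$ has positive partial transpose, then $P_{XY}\le P_X\otimes I_Y$.
\end{lemma}

The second is a consequence of a standard integral representation of the relative entropy (see, e.g., \cite{LR}).

\begin{lemma}
\label{lem:test}
Let $\mu,\nu$ be states, and let $Z$ be an operator with $\tr\nu ZZ^\dagger\le a$ and $\tr\mu Z^\dagger Z\le b$, where $a,b>0$. Then
\begin{align}
|\tr(\mu-\nu)Z|^2&\le2\max\{a,b\}\,S(\mu\Vert\nu),\label{eq:test1}\\
|\tr(\mu-\nu)Z|^2\,\ln\frac{b}{ea}&\le b\,S(\mu\Vert\nu).\label{eq:test2}
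\end{align}
\end{lemma}

\begin{pf}
Take spectral decompositions $\mu=\sum_kp_k\ket{u_k}\bra{u_k}$ and $\nu=\sum_jq_j\ket{v_j}\bra{v_j}$. Taylor's formula for $p\ln(p/q)-p+q$ gives
\[
S(\mu\Vert\nu)=\int_0^1(1-t)\sum_{j,k}|\av{v_j|u_k}|^2\frac{(p_k-q_j)^2}{(1-t)q_j+tp_k}\,dt .
\]
We have $\tr(\mu-\nu)Z=\sum_{j,k}(p_k-q_j)\av{u_k|v_j}\bra{v_j}Z\ket{u_k}$. By Cauchy--Schwarz, the sum inside the integral is therefore at least $|\tr(\mu-\nu)Z|^2/((1-t)a+tb)$. Finally, $\int_0^1\frac{(1-t)\,dt}{(1-t)a+tb}$ is at least $1/(2\max\{a,b\})$, and it is also at least $\int_0^1\frac{dt}{a+tb}-\frac1b\ge\frac1b\ln\frac b{ea}$.
\end{pf}

\section{A Converse from Partial Transposition}
\label{sec:ppt}

We begin with an entropy inequality whose right-hand side is linear in the state. This linearity is what makes the resulting converse single-letter.

\begin{lemma}
\label{lem:ppt}
For every state $\sigma_{RBE}$ and every positive definite PPT state $\omega_{RB}$,
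\[
H(BE)_\sigma-H(R)_\sigma\ge\tr\sigma_{RB}(\ln\omega_{RB}-\ln\omega_B).
\]
\end{lemma}

\begin{pf}
Put $a=\tr\sigma_{RB}\ln\omega_{RB}$ and $b=\tr\sigma_B\ln\omega_B$, and fix $\eta>0$. Let $\ket\phi$ purify $\sigma^{\otimes k}$. Let $\Pi_R$ and $\Pi_{BE}$ be typical projectors, so that
\[
\Pi_R\sigma_R^{\otimes k}\Pi_R\le e^{-k(H(R)-\eta)}I,\qquad\tr\Pi_{BE}\le e^{k(H(BE)+\eta)} .
\]
Let $\Pi$ project onto the eigenvalues of $\omega_{RB}^{\otimes k}$ that are at least $e^{k(a-\eta)}$, and let $\Pi_B$ project onto those of $\omega_B^{\otimes k}$ that are at most $e^{k(b+\eta)}$. By the law of large numbers, each of the four projectors moves $\ket\phi$ by $o(1)$ in norm, and hence so does their product.

The operator $P=\Pi_{BE}\Pi_B(\omega_{RB}^{\otimes k}\otimes I_{E^k})\Pi_B\Pi_{BE}$ is PPT across $R^k:B^kE^k$. For large $k$,
\begin{align*}
\tfrac12e^{k(a-\eta)}&\le e^{k(a-\eta)}\Vert\Pi\,\Pi_B\Pi_{BE}\Pi_R\ket\phi\Vert^2\\
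&\le\bra\phi\Pi_RP\,\Pi_R\ket\phi\\
&\le\tr\big[\Pi_R\sigma_R^{\otimes k}\Pi_R\,P_{R^k}\big]\\
&\le e^{-k(H(R)-\eta)}\tr P\\
&\le e^{-k(H(R)-\eta)}e^{k(b+\eta)}e^{k(H(BE)+\eta)} .
\end{align*}
The second inequality uses $\omega^{\otimes k}\ge e^{k(a-\eta)}\Pi$. The third is Lemma~\ref{lem:red}. For the last, trace out $R^k$ first and use $\Pi_B\omega_B^{\otimes k}\Pi_B\le e^{k(b+\eta)}I$. Take logarithms, divide by $k$, and let $k\to\infty$ and then $\eta\to0$.
\end{pf}

\begin{theorem}
\label{thm:ppt}
Every state $\sigma_{RB}$ satisfies $E_p(\sigma)\ge I(R;B)_\sigma-E_R(\sigma)$. For every source, distortion observable and feasible $D$,
\begin{equation}
R^q(D)\ge\inf_{\sigma\in\cS(D)}\big[I(R;B)_\sigma-E_R(\sigma)\big].
\label{eq:conv}
\end{equation}
If the minimum for $R^q_{ea}(D)$ in \eqref{eq:known} is attained at a positive definite PPT state, then $R^q(D)\ge2R^q_{ea}(D)$.
\end{theorem}

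\begin{pf}
The first claim follows from Lemma~\ref{lem:ppt} and the identity
\begin{equation}
H(R)_\sigma+\tr\sigma(\ln\omega_{RB}-\ln\omega_B)=I(R;B)_\sigma-S(\sigma\Vert\omega)+S(\sigma_B\Vert\omega_B).
\label{eq:id}
\end{equation}

Now consider a code of rate at most $Q$. Apply Lemma~\ref{lem:ppt} to its state on $R^nB^nE_B$ and to the PPT state $\omega^{\otimes n}$. Dividing by $n$ gives
\begin{equation}
Q\ge H(\rho)+\tr\bar\sigma(\ln\omega_{RB}-\ln\omega_B).
\label{eq:lin}
\end{equation}
Along a sequence of codes attaining distortion $D$, the states $\bar\sigma$ have a limit point $\sigma\in\cS(D)$. It satisfies \eqref{eq:lin} for every positive definite PPT state $\omega$, so \eqref{eq:id} gives \eqref{eq:conv}.

For the last claim, let $\omega$ be the minimizer. The derivative of $I(R;B)$ at $\omega$ in the direction $\sigma-\omega$ equals $\tr(\sigma-\omega)(\ln\omega_{RB}-\ln\omega_B)$, and it is nonnegative because $\cS(D)$ is convex. Hence \eqref{eq:lin} gives $Q\ge I(R;B)_\omega=2R^q_{ea}(D)$.
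\end{pf}

Tensor powers of PPT states are PPT. The regularized entanglement of purification of a PPT state is therefore also at least its full mutual information.

\subsection{Bounds for an Isotropic Source}

\begin{theorem}
\label{thm:iso}
For the isotropic source of dimension $d$,
\begin{equation}
R^q(D)\ge L_d(D)\equiv
\begin{cases}
\ln d-D\ln(d+1)&\text{if }0\le D\le1-1/d,\\
2R^q_{ea}(D)&\text{if }1-1/d\le D\le D_{\max},
\end{cases}
\label{eq:L}
\end{equation}
and $L_d>\max\{R^q_{ea},R^q_\to\}$ on $(0,D_{\max})$. In the other direction, for all $x,y\ge0$ with $x+y<1$,
\begin{equation}
R^q\Big(1-\frac{(\sqrt x+\sqrt{(d-1)y})^2}{d}\Big)\le x\ln(dx)+(1-x)\ln\frac{d(1-x)}{d-1}+h(y)+y\ln(d-1).
\label{eq:U}
\end{equation}
\end{theorem}

\begin{pf}
We start with achievability. We claim that any state $\sigma_{RB}$ with $D=1-\tr\Phi\sigma>0$, whatever its marginal on $R$, satisfies
\begin{equation}
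R^q(D)\le S(\sigma_R\Vert\pi)+H(B)_\sigma .
\label{eq:cover}
\end{equation}
The argument resembles that of Chen and Winter \cite{CW}, except that only the reference system has to be covered.

Let $U_g$ run over the $d^2$ Weyl operators, and put $\sigma^g=(\bar U_g\otimes U_g)\sigma(\bar U_g\otimes U_g)^\dagger$. Each $\sigma^g$ has distortion $D$. The uniform ensemble $\{\sigma^g_R\}$ has average $\pi$ and Holevo information $\chi=S(\sigma_R\Vert\pi)$. Fix $\eta>0$. By the covering lemma \cite{AW,Wbook}, there are $N=\lceil e^{k(\chi+\eta)}\rceil$ strings $g_1\cdots g_k$ such that the uniform mixture $\omega$ of the states $\sigma^{g_1}\otimes\dots\otimes\sigma^{g_k}$ obeys $\Vert\omega_{R^k}-\pi^{\otimes k}\Vert_1\to0$ as $k\to\infty$. Also, $H(B^k)_\omega\le\ln N+kH(B)_\sigma$.

Uhlmann's theorem provides a state $\omega'$ with $\omega'_{R^k}=\pi^{\otimes k}$ and $\Vert\omega'-\omega\Vert_1=o(1)$. Its distortion is $D+o(1)$, and Fannes' inequality gives
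\[
E_p(\omega')\le H(B^k)_{\omega'}\le k\big(\chi+H(B)_\sigma+\eta+o(1)\big).
\]
Now \eqref{eq:cover} follows from \eqref{eq:known}, since the convex function $R^q$ is continuous at $D>0$.

To obtain \eqref{eq:U}, apply \eqref{eq:cover} to
\[
\sigma=\ket\zeta\bra\zeta+\frac{1-x-y}{d-1}\sum_{j=1}^{d-1}\ket{j0}\bra{j0},\qquad
\ket\zeta=\sqrt x\,\ket{00}+\sqrt{\frac y{d-1}}\sum_{j=1}^{d-1}\ket{jj}.
\]
This state describes amplitude damping of a biased source. The marginal $\sigma_R$ has eigenvalues $x$ and $(1-x)/(d-1)$, and $\sigma_B$ has eigenvalues $1-y$ and $y/(d-1)$, the second in each case with multiplicity $d-1$.

We turn to the converse. The state $\omega_f$ is PPT for $f\le1/d$. For a code with $F=\tr\Phi\bar\sigma$, inequality \eqref{eq:lin} reads
\[
Q\ge2\ln d+F\ln f+(1-F)\ln\frac{1-f}{d^2-1}.
\]
The right-hand side is nondecreasing in $F$ when $f\ge d^{-2}$. The choices $f=1/d$ and $f=1-D$ give the two branches of \eqref{eq:L}, which agree at $D=1-1/d$.

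It remains to compare the bounds. On $[1-1/d,D_{\max})$ we have $R^q_\to=0$ and $0<R^q_{ea}<L_d$. On $[0,1-1/d]$ the function $L_d$ is linear, while $R^q_{ea}$ and $R^q_\to$ are convex. They agree with $L_d$ at the left endpoint and are strictly smaller at the right one, so they are strictly smaller in between.
\end{pf}

\begin{remark}
The linear branch has an elementary explanation. Feed the code a product of $n$ independent Haar-random pure states. The mean fidelity of the whole block equals the expectation of $(d+1)^{-K}$, where $K$ counts the pairs $R_iB_i$ that fail the test $\Phi$. By Nayak's bound \cite{Nay}, this mean fidelity is at most $d^{-n}\dim W$. Jensen's inequality gives $R^q(D)\ge\ln d-D\ln(d+1)$ for all $D$. In particular, simply discarding a fraction $D$ of the symbols is optimal to within $1/d$ nats.
\end{remark}

\begin{corollary}
\label{cor:qubit}
For the isotropic qubit source and $0\le D\le3/4$, with all rates in qubits,
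\[
L_2(D)\le R^q(D)\le\max\big\{1-1.448\,D,\ 0.86\,(\tfrac34-D)\big\}<L_2(D)+0.071 .
\]
\end{corollary}

\begin{pf}
The choice $x=0.64$, $y=0.008$ in \eqref{eq:U} gives distortion $0.60444\ldots$ and rate $0.12453\ldots$ qubits. Time-sharing with the points $(D,Q)=(0,1)$ and $(3/4,0)$ gives the upper bound. For $0\le c\le\log_23$, the function $L_2(D)+cD$ is minimized at some $D\ge1/2$, and by \eqref{eq:ea} its minimum is $2-\log_2(1+3\cdot2^{-c})$. Taking $c=1.448$ and $c=0.86$ shows that the two lines exceed $L_2$ by less than $0.0702$ and $0.053$, respectively.
\end{pf}

The following table compares these bounds, in qubits, with the lower bound of \cite{WDHW}.
\begin{center}
\begin{tabular}{c|ccc}
$D$&$\max\{R^q_{ea},R^q_\to\}$&new lower bound&new upper bound\\\hline
$0.10$&$0.722$&$0.841$&$0.856$\\
$0.25$&$0.396$&$0.603$&$0.638$\\
$0.50$&$0.104$&$0.207$&$0.276$
\end{tabular}
\end{center}

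\section{Quantum Rate Distortion at Low Rates}
\label{sec:low}

Near $D_{\max}$, the lower bound \eqref{eq:L} is smaller than the achievable rate \eqref{eq:U} by a factor approaching $d+1$. We show in this section that the achievable rate is the correct one. The plan is to measure a small fraction of the outputs, and then to show that the correlations not explained by the outcomes are more expensive by a logarithmic factor. Throughout, $C$ denotes a constant that depends only on the dimensions of $R$ and $B$ and may change from line to line.

\subsection{Splitting an Operator on the Reference}

Let $\ket\psi$ be a pure state on $\sA\sB$, let $R$ be a tensor factor of $\sA$, and write $\av\cdot$ for expectations in $\psi$. Fix $\Omega\ge2$ and an eigenbasis of $\psi_\sA$, with eigenvalues $\tau_j$. Given an operator $X$ on $R$, regard $\bar X=X-\av X$ as a matrix on $\sA$ and write
\[
X=\av X+X^0+X^\uparrow+X^\downarrow .
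\]
Here $X^\uparrow$ keeps the entries $\bar X_{jk}$ with $\tau_j<e^{-\Omega}\tau_k$, the part $X^\downarrow$ keeps those with $\tau_k<e^{-\Omega}\tau_j$, and $X^0$ keeps the rest. This is the decomposition by transition frequencies familiar from statistical mechanics, for the Hamiltonian $-\ln\psi_\sA$. Each of the three parts has mean zero, and
\[
(X^0)^\dagger=(X^\dagger)^0,\qquad(X^\uparrow)^\dagger=(X^\dagger)^\downarrow .
\]

\begin{lemma}
\label{lem:split}
If $\Vert X\Vert\le1$ and $J=I(R;\sB)_\psi$, then
\[
\Vert X^0\ket\psi\Vert^2\le8e^\Omega J,\qquad\Vert X^\downarrow\ket\psi\Vert^2\le8J/\Omega .
\]
\end{lemma}

\begin{pf}
Write $\ket\psi=\sum_j\sqrt{\tau_j}\ket{jj}$. Let $X'$ be either $X^0$ or $X^\downarrow$, and suppose that $w=\Vert X'\ket\psi\Vert^2$ is positive. The sums below run over the pairs $(j,k)$ kept by $X'$ that have $\tau_k>0$. These pairs also have $\tau_j>0$, and $w=\sum\tau_k|\bar X_{jk}|^2$. Define an operator on $\sB$ by
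\[
Y=\sum\sqrt{\tau_k/\tau_j}\,\bar X_{jk}\ket k\bra j ,
\]
so that $Y\ket\psi=X'\ket\psi$. Apply Lemma~\ref{lem:test} with $\mu=\psi_{R\sB}$, $\nu=\psi_R\otimes\psi_\sB$ and $Z=\bar X^\dagger\otimes Y$. Then $S(\mu\Vert\nu)=J$, $\tr\mu Z=w$ and $\tr\nu Z=0$. Since $\Vert\bar X\Vert\le2$,
\[
\tr\mu Z^\dagger Z\le4w,\qquad\tr\nu ZZ^\dagger\le4\sum\frac{\tau_k}{\tau_j}\,\tau_k|\bar X_{jk}|^2 .
\]
For $X^0$ the last expression is at most $4e^\Omega w$, and \eqref{eq:test1} gives $w^2\le8e^\Omega wJ$. For $X^\downarrow$ it is at most $4e^{-\Omega}w$, and \eqref{eq:test2} gives $w^2(\Omega-1)\le4wJ$.
\end{pf}

\subsection{Conditioning on a Few Outputs}

Consider a code of any length $n$, for any source, with rate at most $Q$, where $0<Q\le e^{-6}$. Set
\[
\Lambda\equiv\ln(1/Q),\qquad\Omega\equiv\Lambda/3 .
\]
Fix an informationally complete POVM $\{M_\xi\}$ on $B$, and let $\xi_i$ be its outcome on $B_i$. We choose the outputs to be measured by the chain-rule argument of \cite{RT,BH,BPH}.

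Let $m=\lceil nQ^{1/3}\rceil$. For any ordering $i_1,i_2,\dots$ of the symbols,
\[
\sum_{k=1}^mI(\sA;\xi_{i_k}|\xi_{i_1}\cdots\xi_{i_{k-1}})\le H(\sA)\le nQ .
\]
Average over the ordering and over $k$. We find a set $\cP$ of fewer than $nQ^{1/3}$ symbols whose outcomes $V=(\xi_i)_{i\in\cP}$ satisfy
\begin{equation}
\frac1n\sum_{i\notin\cP}I(\sA;\xi_i|V)\le Q^{2/3}.
\label{eq:pin}
\end{equation}

Measure the outputs in $\cP$ with Kraus operators $\sqrt{M_\xi}$. Outcome $v$ has probability $p(v)$ and leaves a pure state $\psi^v$ on $\sA\sB$. For $i\notin\cP$ we have $\sigma_i=\sum_vp(v)\psi^v_{R_iB_i}$. To each such pair $(i,v)$ we attach
\[
r\equiv\psi^v_{R_i},\qquad\beta\equiv\psi^v_{B_i},\qquad J\equiv I(R_i;\sB)_{\psi^v}.
\]
From now on, expectations $\av\cdot$ and the splitting of operators refer to $\psi^v$. We write $\E f\equiv\frac1n\sum_{i\notin\cP}\sum_vp(v)f(i,v)$, an average of total weight at most one. Finally, we divide the rate into two parts:
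\[
\alpha\equiv\E\,S(r\Vert\rho_R),\qquad T\equiv Q-\alpha .
\]

\begin{lemma}
\label{lem:pin}
With these definitions,
\begin{gather}
0\le\tfrac1nH(\sA|V)\le T,\qquad\E J\le2T,\label{eq:T}\\
\frac1n\sum_{i\in\cP}\Vert\sigma_i-\rho_R\otimes(\sigma_i)_B\Vert_1\le2Q^{2/3}.\label{eq:lost}
\end{gather}
Moreover, for any contractions $X$ on $R_i$ and $Y$ on $B_i$, which may depend on $(i,v)$,
\begin{equation}
\E\,|\av{X^0Y}|\le CQ^{2/3}.
\label{eq:slow}
\end{equation}
\end{lemma}

\begin{pf}
The references are independent before conditioning, so superadditivity and data processing give
\begin{align*}
n\alpha&=\sum_{i\notin\cP}I(R_i;V)\le I(\sA;V)=H(\sA)-H(\sA|V),\\
n\alpha+n\E J&=\sum_{i\notin\cP}I(R_i;\sB V)\le I(\sA;\sB V)=H(\sA)+H(\sA|V).
\end{align*}
The last equality holds because each $\psi^v$ is pure. With $H(\sA)\le nQ$, these two lines prove \eqref{eq:T}. Similarly, $\sum_iI(R_i;B_i)\le2nQ$ before the measurement, and \eqref{eq:lost} follows from Pinsker's inequality and Cauchy--Schwarz.

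For \eqref{eq:slow}, expand $Y=\sum_\xi g(\xi)M_\xi$ with $|g|\le C$. Let $\mu$ be the joint state of $\sA$ and $\xi_i$ given $v$, let $\nu$ be the product of its marginals, and let $Z=X^0\otimes g(\xi_i)$. Then $\tr\mu Z=\av{X^0Y}$ and $\tr\nu Z=0$. By \eqref{eq:test1}, and Lemma~\ref{lem:split} applied to $X$ and $X^\dagger$,
\[
|\av{X^0Y}|^2\le Ce^\Omega J\,I(\sA;\xi_i)_{\psi^v}.
\]
Cauchy--Schwarz, \eqref{eq:pin} and \eqref{eq:T} now give $\E|\av{X^0Y}|\le C(Q^{-1/3}\cdot Q\cdot Q^{2/3})^{1/2}=CQ^{2/3}$.
\end{pf}

\subsection{Quantum Messages versus Classical Messages}

A \emph{measure-and-prepare scheme} is a finite ensemble $\{p_z,r_z\otimes\beta_z\}$ of product states on $RB$ with $\sum_zp_zr_z=\rho_R$. Its rate is $\sum_zp_zS(r_z\Vert\rho_R)$. The sender can produce the states $r_z$ by measuring the source. By the quantum-to-classical coding theorem \cite{DHWW}, a classical message of this rate then suffices asymptotically to attain the distortion of the ensemble, with the receiver preparing $\beta_z$.

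\begin{theorem}
\label{thm:bits}
For every source, every $0<Q\le e^{-6}$ and every code of rate at most $Q$, there is a measure-and-prepare scheme of rate at most $Q$ such that
\[
\Big\Vert\bar\sigma-\sum_zp_z\,r_z\otimes\beta_z\Big\Vert_1\le C\sqrt{\frac Q{\ln(1/Q)}} .
\]
The constant $C$ depends only on the dimensions of $R$ and $B$.
\end{theorem}

\begin{pf}
Give weight $p(v)/n$ to $r\otimes\beta$ for each $(i,v)$ with $i\notin\cP$, and weight $1/n$ to $\rho_R\otimes(\sigma_i)_B$ for each $i\in\cP$. This scheme has rate $\alpha\le Q$. For contractions $X$ and $Y$, Lemma~\ref{lem:split} gives
\[
|\av{XY}-\av X\av Y|\le|\av{X^0Y}|+\Vert(X^\dagger)^\downarrow\ket{\psi^v}\Vert+\Vert X^\downarrow\ket{\psi^v}\Vert\le|\av{X^0Y}|+2\sqrt{8J/\Omega}.
\]
Sum over matrix units $X$ and $Y$ and use Lemma~\ref{lem:pin}. The total error is at most $C(Q^{2/3}+\sqrt{Q/\Lambda})$, and $Q^{2/3}\le C\sqrt{Q/\Lambda}$.
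\end{pf}

\subsection{The Isotropic Source at Low Rates}

\begin{theorem}
\label{thm:low}
Consider the isotropic source of fixed dimension $d\ge2$. As $\eps\downarrow0$, with $\ell=\ln(1/\eps)$,
\begin{equation}
R^q(D_{\max}-\eps)=\frac{d^4\eps^2}{2(d-1)}\Big(1-\frac d\ell+O\Big(\frac{\ln\ell}{\ell^2}\Big)\Big).
\label{eq:low}
\end{equation}
Consequently,
\[
\lim_{D\uparrow D_{\max}}\frac{R^q(D)}{R^q_{ea}(D)}=2(d+1).
\]
\end{theorem}

\begin{pf}
Expanding \eqref{eq:ea} gives $R^q_{ea}(D_{\max}-\eps)=d^4\eps^2/(4(d^2-1))+O(\eps^3)$, so it suffices to prove \eqref{eq:low}.

For achievability, put $\eps_2=d\eps/\ell$ and $\eps_1=\eps-\eps_2$, and use \eqref{eq:U} with
\[
x=\frac1d+d\eps_1,\qquad y=\frac{d^3\eps_2^2}{4(d-1)} .
\]
Since $x\ge1/d$, the fidelity is at least $\frac xd+\frac2d\sqrt{(d-1)y/d}=d^{-2}+\eps$. The rate is
\[
\frac{d^4\eps_1^2}{2(d-1)}+O(\eps^3)+y\big(2\ell+O(\ln\ell)\big)
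=\frac{d^4\eps^2}{2(d-1)}\Big(1-\frac{2d}\ell+\frac d\ell+O\Big(\frac{\ln\ell}{\ell^2}\Big)\Big).
\]

For the converse, we show that once $Q$ is below a threshold depending only on $d$, every code of rate at most $Q$ has fidelity $F=\tr\Phi\bar\sigma$ obeying
\begin{equation}
F-\frac1{d^2}\le\frac{\sqrt{2(d-1)Q}}{d^2}\Big(1+\frac d\Lambda+\frac C{\Lambda^2}\Big).
\label{eq:goal}
\end{equation}
This is enough. Indeed, take $Q=\frac{d^4\eps^2}{2(d-1)}(1-d/\ell-C'/\ell^2)$, so that $\Lambda=2\ell+O(1)$. For a large constant $C'$ and small $\eps$, the right-hand side of \eqref{eq:goal} is strictly less than $\eps$, and hence $R^q(D_{\max}-\eps)\ge Q$.

\emph{Step 1: Decomposing the fidelity.}
Put $\gamma=1-1/d$. For each $(i,v)$, choose an eigenbasis of $\beta$ in which $\ket0$ has the largest eigenvalue, and call that eigenvalue $1-s$. Put $\bar s=\E s$. Let $f_{jk}$ be the matrix units of $B_i$ in this basis, and let $e_{jk}$ be those of $R_i$ in the conjugate basis. Then $d\Phi=\sum_{j,k}e_{jk}\otimes f_{jk}$, and so
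\begin{equation}
d\av\Phi-\frac1d=\tr r(\beta^{\mathsf T}-\pi)+\sum_{j,k}\av{e^0_{jk}f_{jk}}+2\,\mathrm{Re}\sum_{j,k}\av{e^\uparrow_{jk}f_{jk}} .
\label{eq:three}
\end{equation}

Let $0<\kappa\le1$. The Gibbs variational principle bounds the first term:
\begin{equation}
\kappa\tr r(\beta^{\mathsf T}-\pi)\le S(r\Vert\pi)+\ln\Big(\frac1d\tr e^{\kappa(\beta-\pi)}\Big)\le S(r\Vert\pi)+\frac{\kappa^2}{2d}(\gamma-s)+\kappa^3 .
\label{eq:gibbs}
\end{equation}
The second inequality uses $e^t\le1+t+t^2/2+|t|^3$ for $|t|\le1$, together with $\tr\beta^2\le1-s$.

The second term of \eqref{eq:three} is controlled by \eqref{eq:slow}. In the third term, $\Vert f_{jk}\ket{\psi^v}\Vert^2\le s$ whenever $k\ge1$. Since $\av{e^\uparrow_{00}}=0$, we may replace $f_{00}$ by $f_{00}-I$, which obeys the same bound. By Lemma~\ref{lem:split}, each of these summands has modulus at most $\sqrt{8Js/\Omega}$. By \eqref{eq:T}, their averages total at most $C\sqrt{T\bar s/\Lambda}$. What remains of the sum is
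\[
G\equiv\sum_{j\ge1}\av{e^\uparrow_{j0}f_{j0}} .
\]

\emph{Step 2: Measuring the other outputs.}
For $z\in\{\pm1,\pm\mathrm i\}^{d-1}$, let
\[
\ket z=\ket0+\sum_{j\ge1}\bar z_j\ket j,\qquad N_z=4^{1-d}\ket z\bra z .
\]
Then $\sum_zN_z=I$ and $\sum_zz_jN_z=f_{j0}$. Given $v$, measure each $B_i$ with $i\notin\cP$ by this POVM, in its own basis from Step~1. For a given $i$, let $z$ be its outcome and let $u$ collect the outcomes with smaller index.

Let $\mu$ be the joint state of $\sA$, $u$ and $z$. Let $\nu$ have the same distribution of $(u,z)$, but with the state of $\sA$ conditioned on $u$ alone. Then $S(\mu\Vert\nu)=I(\sA;z|u)$. By the chain rule and \eqref{eq:T},
\begin{equation}
\E\,S(\mu\Vert\nu)\le\tfrac1nH(\sA|V)\le T .
\label{eq:budget}
\end{equation}

We test these states with $Z=\sum_{j\ge1}z_je^\uparrow_{j0}$, for which $\tr\mu Z=G$. Write $\av\cdot_u$ for expectations conditioned on $u$. For operators on $\sA B_i$, they average to $\av\cdot$. We have
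\[
\tr\nu Z=\sum_{j\ge1}\sum_up(u)\av{e^\uparrow_{j0}}_u\av{f_{j0}}_u,\qquad
|\av{e^\uparrow_{j0}}_u|^2\le\av{e^\uparrow_{j0}(e^\uparrow_{j0})^\dagger}_u,\qquad
|\av{f_{j0}}_u|^2\le\av{f_{jj}}_u .
\]
Also, $ZZ^\dagger\le(d-1)\sum_je^\uparrow_{j0}(e^\uparrow_{j0})^\dagger$. Cauchy--Schwarz, Lemma~\ref{lem:split} and \eqref{eq:T} therefore give
\begin{equation}
\E\,|\tr\nu Z|\le C\sqrt{T\bar s/\Lambda},\qquad\E\tr\nu ZZ^\dagger\le CQ .
\label{eq:nu}
\end{equation}

Next we bound the seminorm $(\E\tr\mu Z^\dagger Z)^{1/2}$, using
\[
Z=\sum_{j\ge1}z_je_{j0}-\sum_{j\ge1}z_j\big(\av{e_{j0}}+e^0_{j0}+e^\downarrow_{j0}\big).
\]
Pinsker's inequality gives $\E\Vert r-\pi\Vert_1^2\le2Q$. Hence the first sum has squared seminorm $(d-1)\E\av{e_{00}}\le\gamma+C\sqrt Q$. By the same estimate and Lemma~\ref{lem:split}, the second sum has seminorm at most $C\sqrt{e^\Omega Q}=CQ^{1/3}$. Thus
\begin{equation}
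\E\tr\mu Z^\dagger Z\le\gamma+CQ^{1/3}.
\label{eq:mu}
\end{equation}

Form the direct sums of $\mu$ and of $\nu$ over $(i,v)$, with weights $p(v)/n$, and the direct sum of the operators $Z$. Add a one-dimensional block of weight $|\cP|/n$ on which $Z=0$. Apply \eqref{eq:test2} with $a=CQ$ and $b=\gamma+CQ^{1/3}$, so that $\ln(b/ea)\ge\Lambda-C$. Using \eqref{eq:budget}--\eqref{eq:mu}, we obtain
\begin{equation}
|\E G|\le\sqrt{T/\Lambda}\,\big(\sqrt\gamma+C/\Lambda+C\sqrt{\bar s}\big).
\label{eq:G}
\end{equation}

\emph{Step 3: Adding the two costs.}
Average \eqref{eq:three} and insert \eqref{eq:slow}, \eqref{eq:gibbs} and \eqref{eq:G}. The symbols in $\cP$ are handled by \eqref{eq:lost}, since every state $\pi\otimes\sigma_B$ has fidelity $d^{-2}$. This gives
\begin{align*}
\kappa d\,(F-d^{-2})
&\le\alpha+\frac{\kappa^2}{2d}(\gamma-\bar s)+2\kappa\sqrt{\frac T\Lambda}\Big(\sqrt\gamma+\frac C\Lambda+C\sqrt{\bar s}\Big)+\kappa^3+C\kappa Q^{2/3}\\
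&\le\alpha+T+\kappa^2\Big(\frac{\gamma-\bar s}{2d}+\frac\gamma\Lambda+\frac C{\Lambda^2}+\frac{C\sqrt{\bar s}}\Lambda\Big)+\kappa^3+C\kappa Q^{2/3}\\
&\le Q+\frac{\gamma\kappa^2}{2d}\Big(1+\frac{2d}\Lambda+\frac C{\Lambda^2}\Big)+\kappa^3+C\kappa Q^{2/3}.
\end{align*}
The second inequality is $2t\sqrt T\le T+t^2$. The third uses $\alpha+T=Q$ and the fact that $C\sqrt{\bar s}/\Lambda-\bar s/(2d)$ is at most a constant times $\Lambda^{-2}$. Choose $\kappa=\sqrt{2dQ/\gamma}$. The last two terms are then $O(Q^{7/6})$, so the right-hand side is at most $2Q(1+d/\Lambda+C/\Lambda^2)$. Dividing by $\kappa d$ proves \eqref{eq:goal}.
\end{pf}

\begin{remark}
The best measure-and-prepare scheme at distortion $D_{\max}-\eps$ has rate $\frac{d^4\eps^2}{2(d-1)}(1+O(\eps))$. The ensemble $\{\sigma^g\}$ with $y=0$ attains this rate, and averaging \eqref{eq:gibbs} over an arbitrary scheme shows that it cannot be improved. The term $-d/\ell$ in \eqref{eq:low} is thus, to leading order, the whole benefit of sending a quantum message instead of a classical one.
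\end{remark}

\begin{remark}
No fixed block length $k$ in \eqref{eq:known} gives the right order of magnitude as $\eps\to0$. Let $\omega_{R^kB^k}$ have marginal $\pi^{\otimes k}$ and average fidelity $d^{-2}+\eps$, and let a purification have largest Schmidt probability $1-y$. It is within $2\sqrt y$ of a product state in trace norm, so $\eps\le4\sqrt y$. Hence $E_p(\omega)\ge h(\eps^2/16)$, a convex function of $\eps\in[0,1]$ of order $\eps^2\ln(1/\eps)$. In particular, the convexified $k=1$ upper bound in \cite[Fig.~2]{WDHW} exceeds $R^q$ by an unbounded factor near $D_{\max}$.
\end{remark}

\section{Conclusion}
\label{sec:con}

We have compared unassisted and entanglement-assisted lossy compression of an isotropic source. Entanglement strictly lowers the rate at every distortion in $(0,D_{\max})$. It at least halves the rate once $D\ge1-1/d$, and the factor it saves tends to $2(d+1)$ as $D\to D_{\max}$. Two of the tools apply to all finite-dimensional memoryless sources: the partial-transpose converse, and the approximation of low-rate codes by measure-and-prepare schemes.

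We have not determined $R^q(D)$ exactly at any fixed $D$ in $(0,D_{\max})$. For a qubit, we conjecture that it is the lower convex envelope of the rates in \eqref{eq:U}. Theorem~\ref{thm:low} confirms this to two terms near $D=3/4$. Near $D=0$, we know only that the slope lies between $-\log_23$ and $-1.448$ in qubit units. It would also be interesting to find how much entanglement is needed to obtain the full saving, within the trade-off region of \cite[Theorem~9]{WDHW}.

\end{document}
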